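# THE VISCOSITY PROJECTION AND CONTRACTION METHOD AT THE ENDPOINT RELAXATION γ = 2

Claude

*Autonomous unpublished manuscript*

*Strong convergence proofs for viscosity projection and contraction methods require the relaxation factor γ to stay below 2. We determine what happens at γ = 2, where the underlying step need not be nonexpansive or move any closer to the solutions. For solvable variational inequalities in Hilbert spaces with a monotone, L-Lipschitz mapping, the classical method with a constant stepsize τ < 1/L still converges strongly, provided that the viscosity parameters vary slowly. Each of three common modifications can destroy this convergence: replacing the second projection by a half-space projection, using the usual self-adaptive stepsize, and weakening monotonicity to pseudomonotonicity. For monotone problems we repair the first two failures. The resulting self-adaptive algorithm uses one projection onto the feasible set per iteration and admits every γ ∈ (0, 2]. The bound 2 is sharp.*

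**Keywords:** Projection and contraction method, viscosity method, relaxation factor, Banach limit, strong convergence.

**MSC2020:** 47H05, 47H25, 47J20, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to H$. The variational inequality asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

We write $S$ for its solution set and $S_D$ for the set of $x^*\in C$ with $\langle Fx,x-x^*\rangle\ge0$ for all $x\in C$. For continuous pseudomonotone $F$, these sets coincide and are closed and convex [4].

Thong [18] studied the following scheme, in which $f$ is a contraction and $\mu\in(0,1)$:

$$w_n=s_n+\alpha_n(s_n-s_{n-1}),\qquad \alpha_n=\min\Big\{\alpha,\frac{\epsilon_n}{\|s_n-s_{n-1}\|}\Big\}, \tag{2}$$

$$\begin{gathered}v_n=P_C(w_n-\tau_nFw_n),\qquad T_n=\{x:\langle w_n-\tau_nFw_n-v_n,x-v_n\rangle\le0\},\\ \Delta_n=w_n-v_n-\tau_n(Fw_n-Fv_n),\qquad \eta_n=\langle w_n-v_n,\Delta_n\rangle/\|\Delta_n\|^2,\end{gathered} \tag{3}$$

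$$z_n=P_{T_n}(w_n-\gamma\tau_n\eta_nFv_n), \tag{4}$$

$$s_{n+1}=(1-\beta_n)z_n+\beta_nf(z_n), \tag{5}$$

$$\tau_{n+1}=\min\Big\{(1+\theta_n)\tau_n,\ \frac{\mu\|w_n-v_n\|}{\|Fw_n-Fv_n\|}\Big\}. \tag{6}$$

In a minimum, we always omit a quotient whose denominator is not positive. We put $\eta_n=1$ if $\Delta_n=0$.

The scheme joins the projection and contraction method [2, 6, 16], the half-space technique [3, 5], a variant of the stepsize in [9], and viscosity approximation [12]. In [18] it is shown to converge strongly when $F$ is quasimonotone, Lipschitz, sequentially weakly continuous and nonzero on $C$, and $S_D\ne\emptyset$. No range is stated there for $\gamma$. The proof uses the decrease $\gamma(2-\gamma)\eta_n^2\|\Delta_n\|^2$, so it needs $0<\gamma<2$.

There is reason to hope for more. For a nonexpansive mapping, viscosity iterations with slowly varying parameters need no such decrease [19, 22]. In particular, they converge for the Peaceman–Rachford mapping [8], which is the corresponding endpoint for resolvent methods. We therefore ask:

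*Does the viscosity step also give convergence of the projection and contraction method at $\gamma=2$?*

We have not found this question in the literature, and the general theories do not answer it. The mapping $w_n\mapsto z_n$ is only quasi-nonexpansive (Remark 3.1), and the viscosity theorems for that class first average the mapping with the identity [11, 20]. The ergodic estimate of Cai, Gu and He [2] remains valid at $\gamma=2$, but it concerns averages of $v_n$ with the weights $\eta_n$. The viscosity step responds to unweighted averages. Sharp parameter ranges have recently been studied for other methods [13, 15].

Our positive results use the following conditions.

**Condition 1.1.** $S\neq\emptyset$.

**Condition 1.2.** *$F$ is monotone and $L$-Lipschitz continuous on $H$.*

**Condition 1.3.** *$\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, and either $\sum|\beta_{n+1}-\beta_n|<\infty$ or $\beta_{n+1}/\beta_n\to1$.*

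Under these conditions the answer is yes for the classical method, which has $P_C$ in (4) and a constant stepsize $\tau<1/L$. It is also yes for a version of (2)–(6) with two safeguards that cost no further evaluation of $F$ or $P_C$ (Theorem 3.1). For (2)–(6) itself the answer is no, for three independent reasons (Theorem 3.2).

Section 2 contains the tools, Section 3 the convergence theorem and the counterexamples, and Section 4 a summary.

## 2. Preliminaries

Recall that $F$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$, and *quasimonotone* if this implication is required only when the first inequality is strict. We write $t_+=\max\{t,0\}$.

A *Banach limit* is a positive, shift-invariant linear functional $\mathcal L$ on $\ell^\infty$ with $\mathcal L(1)=1$. It always acts on the index $n$, and it ignores finitely many terms. The *mean* of a bounded sequence $\{x_n\}\subset H$ is the vector $\bar x$ defined by
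$$\langle\bar x,y\rangle=\mathcal L\langle x_n,y\rangle\quad\forall y\in H.$$
By separation, it belongs to every closed convex set containing the sequence.

A bounded sequence of numbers or vectors is *negligible* if $\mathcal L\|x_n\|=0$, or equivalently $\mathcal L\|x_n\|^2=0$. We write $x_n\equiv y_n$ if $x_n-y_n$ is negligible. Sequences tending to zero are negligible. Negligibility is preserved by sums, shifts, and products or inner products with bounded sequences.

**Lemma 2.1.** ([10]; see also [14]) *Let $\{b_n\}$ be a bounded real sequence with $\mathcal Lb_n\le0$ for every Banach limit, and let $\varepsilon>0$. Then, for all large $N$, we have $\frac1N\sum_{j=0}^{N-1}b_{n+j}\le\varepsilon$ for every $n$.*

**Lemma 2.2.** ([21]) *Let $a_n,\zeta_n\ge0$ and $\lambda_n\in(0,1)$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+\zeta_n$. If $\sum\lambda_n=\infty$, $\limsup b_n\le0$ and $\sum\zeta_n<\infty$, then $a_n\to0$.*

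The use of Banach limits for anchored iterations follows Shioji and Takahashi [14]. Their argument first obtains $\|s_{n+1}-s_n\|\to0$ from nonexpansiveness. The next lemma avoids that step.

**Lemma 2.3.** *Let $\{\lambda_n\}$ satisfy Condition 1.3, let $\{b_n\}$ be bounded, and let $a_n\ge0$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$. If $\mathcal Lb_n\le0$ for every Banach limit, then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, take $N$ from Lemma 2.1. Put
$$d_n=K+\frac1N\sum_{j=0}^{N-1}(N-1-j)b_{n+j},$$
where the constant $K$ makes $d_n\ge0$. Then $b_n\le\varepsilon+d_n-d_{n+1}$. Hence $A_n=(a_n+\lambda_nd_n-\varepsilon)_+$ satisfies
$$A_{n+1}\le(1-\lambda_n)A_n+\lambda_n^2d_n+|\lambda_{n+1}-\lambda_n|d_{n+1}.$$
The last term is summable or is $o(\lambda_n)$. Lemma 2.2 gives $A_n\to0$, so $\limsup a_n\le\varepsilon$. □

**Lemma 2.4.** *Let $\{x_n\},\{y_n\}\subset H$ be bounded, and put $\varphi_j=\mathcal L\langle x_{n+j},y_n\rangle$ for $j\in\mathbb Z$, with $x_n=0$ for $n\le0$. Then $\frac1K\sum_{j=1}^K(\varphi_j-\varphi_{-j})\to0$ as $K\to\infty$.*

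*Proof.* Give the bounded sequences, modulo negligible ones, the inner product $[x,y]=\mathcal L\langle x_n,y_n\rangle$, and complete this space. The shift induces a unitary operator $U$, and $\varphi_j=[U^jx,y]$. By von Neumann's mean ergodic theorem, the Cesàro means of $U^jx$ and of $U^{-j}x$ both converge to the projection of $x$ onto $\ker(I-U)$. □

The last lemma is a monotone analogue of Zarantonello's inequality for nonexpansive mappings [23].

**Lemma 2.5.** *Under Condition 1.2, for all $a,b\in H$,*
$$\Big\|F\Big(\frac{a+b}2\Big)-\frac{Fa+Fb}2\Big\|^2\le L\langle Fa-Fb,a-b\rangle.$$

*Proof.* Put $m=(a+b)/2$, $G=(Fa+Fb)/2$ and $d=Fm-G$. Averaging the monotonicity inequalities for the pairs $(y,a)$ and $(y,b)$ gives
$$0\le\langle Fy-G,y-m\rangle+\tfrac14\langle Fa-Fb,a-b\rangle.$$
For $y=m-d/(2L)$, the first term is at most $\langle d,y-m\rangle+L\|y-m\|^2=-\|d\|^2/(4L)$. □

## 3. Main results

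Both algorithms below use the following data:

- points $s_0,s_1\in H$ and a contraction $f:H\to H$ with constant $\kappa\in[0,1)$;
- a number $\alpha\ge0$ and positive numbers $\epsilon_n=o(\beta_n)$;
- relaxation factors $\gamma_n\in[\underline\gamma,2]$, where $\underline\gamma>0$.

There is no stopping test, since we seek one particular solution.

**Algorithm 3.1** (classical step).

**Initialization:** *Choose $0<\tau<1/L$ and put $\tau_n=\tau$ for all $n$.*

**Step 1.** *Compute $w_n$ by (2).*

**Step 2.** *Compute $v_n,\Delta_n,\eta_n$ by (3), and $z_n=P_C(w_n-\gamma_n\tau\eta_nFv_n)$.*

**Step 3.** *Compute $s_{n+1}$ by (5).*

**Algorithm 3.2** (one projection onto $C$, self-adaptive stepsize).

**Initialization:** *Choose $\tau_1>0$, $\mu\in(0,1)$ and $\theta_n\ge0$ with $\sum\theta_n<\infty$.*

**Step 1.** *Compute $w_n$ by (2).*

**Step 2.** *Compute $v_n,T_n,\Delta_n$ by (3), and*
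$$\hat w_n=P_{T_n}w_n,\qquad \hat\eta_n=\frac{\langle\hat w_n-v_n,\Delta_n\rangle_+}{\|\Delta_n\|^2},\qquad z_n=P_{T_n}(\hat w_n-\gamma_n\tau_n\hat\eta_nFv_n),$$
*with $\hat\eta_n=1$ if $\Delta_n=0$. Put $\rho_1=0$ and, for $n\ge2$,*
$$\begin{gathered}e_n=w_n-\tfrac12(v_{n-1}+v_n),\qquad G_n=\tfrac12(Fv_{n-1}+Fv_n),\\ \sigma_n=\langle Fv_n-Fv_{n-1},v_n-v_{n-1}\rangle,\qquad \rho_n=\langle Fw_n-G_n,e_n\rangle-|\sigma_n|.\end{gathered} \tag{7}$$
*Update*
$$\tau_{n+1}=\min\Big\{(1+\theta_n)\tau_n,\ \frac{\mu\|w_n-v_n\|}{\|Fw_n-Fv_n\|},\ \frac{\mu\|e_n\|^2}{\rho_n}\Big\}. \tag{8}$$

**Step 3.** *Compute $s_{n+1}$ by (5).*

The two safeguards are the half-space projection $\hat w_n$ and the last quotient in (8).

**Remark 3.1.** Let $C=H=\mathbb C^2$, viewed as a real space, and let $F(x_1,x_2)=(ix_1,2ix_2)$. At $\gamma=2$, the mapping $R:w_n\mapsto z_n$ of Algorithm 3.1 is odd and preserves the norm. So it makes no progress towards the unique solution $0$.

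If $R$ were nonexpansive, it would preserve inner products and hence be linear. It is not linear, because $\eta_n$ equals $1/(1+\tau^2)$ on the first coordinate plane and $1/(1+4\tau^2)$ on the second.

We treat the two algorithms together. For Algorithm 3.1, put $\hat w_n=w_n$, $\hat\eta_n=\eta_n$ and $\mu=\tau L$. In both cases we use all the notation in (3) and (7), and we put
$$h_n=w_n-v_n,\qquad \nu_n=h_n-\tau_nFw_n.$$
Thus
$$\Delta_n=\nu_n+\tau_nFv_n,\qquad \langle\nu_n,v_n-x\rangle\ge0\quad\forall x\in T_n\supset C. \tag{9}$$

**Lemma 3.1.** *Under Condition 1.2, $\tau_n$ converges to some $\tau>0$, and for $n\ge2$,*
$$\tau_{n+1}\langle Fw_n-G_n,e_n\rangle\le\mu\|e_n\|^2+\tau_{n+1}\big(\sigma_n+\sqrt{L\sigma_n}\,\|e_n\|\big). \tag{10}$$
*With $c=(1-\mu)/2$, we have for all large $n$*
$$c\|h_n\|\le\|\Delta_n\|\le2\|h_n\|,\qquad c/4\le\eta_n\le1/c,\qquad 0\le\hat\eta_n\le1/c. \tag{11}$$

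*Proof.* By Lemma 2.5,
$$\|Fw_n-G_n\|\le L\|e_n\|+\sqrt{L\sigma_n}. \tag{12}$$
This gives (10) for Algorithm 3.1. For Algorithm 3.2, (10) follows from (8).

By (12),
$$\rho_n\le L\|e_n\|^2+\sqrt{L\sigma_n}\,\|e_n\|-\sigma_n\le\tfrac54L\|e_n\|^2.$$
So both quotients in (8) are at least $4\mu/(5L)$, and $\tau_n\ge\min\{\tau_1,4\mu/(5L)\}$. The sequence $\tau_n/\prod_{k<n}(1+\theta_k)$ is nonincreasing and the product converges. Hence $\tau_n$ has a positive limit.

Finally, $\|\Delta_n-h_n\|\le\mu(\tau_n/\tau_{n+1})\|h_n\|\le(1-c)\|h_n\|$ for large $n$. Together with $\|\hat w_n-v_n\|\le\|h_n\|$, this gives (11). □

The next inequality is the usual one for this method [2, 5, 18]. We retain a term that is normally discarded.

**Lemma 3.2.** *Under Condition 1.2, for every $x\in C$ and every $n$,*
$$\begin{aligned}\|w_n-x\|^2-\|z_n-x\|^2\ge{}&\|w_n-\hat w_n\|^2+\|\hat w_n-z_n-\gamma_n\hat\eta_n\Delta_n\|^2\\&+\gamma_n(2-\gamma_n)\hat\eta_n^2\|\Delta_n\|^2+2\gamma_n\hat\eta_n\langle\nu_n,v_n-z_n\rangle\\&+2\gamma_n\hat\eta_n\tau_n\langle Fv_n,v_n-x\rangle.\end{aligned} \tag{13}$$
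*All five terms on the right are nonnegative if $x\in S$ or $x=v_n$.*

*Proof.* Drop the index and put $\lambda=\gamma\hat\eta\ge0$. The projection inequalities give
$$\|w-x\|^2-\|\hat w-x\|^2\ge\|w-\hat w\|^2,$$
$$\|\hat w-x\|^2-\|z-x\|^2\ge\|\hat w-z\|^2+2\lambda\tau\langle Fv,z-x\rangle.$$
By (9),
$$\tau\langle Fv,z-x\rangle=\tau\langle Fv,v-x\rangle+\langle\nu,v-z\rangle+\langle\Delta,\hat w-v\rangle-\langle\Delta,\hat w-z\rangle.$$
Complete the square and use $\hat\eta\langle\Delta,\hat w-v\rangle=\hat\eta^2\|\Delta\|^2$ to obtain (13). The signs follow from $\gamma_n\le2$, $z_n\in T_n$ and $S=S_D$. □

The following lemma replaces the missing decrease at $\gamma=2$. Its hypotheses do not imply $w_n-v_n\to0$, as Remark 3.1 shows.

**Lemma 3.3.** *Assume Conditions 1.1 and 1.2. Let $\{w_n\}$ be any bounded sequence, and compute $v_n,z_n,\tau_n$ from it as in Algorithm 3.1 or 3.2. If $\|w_{n+1}-z_n\|\to0$, then the mean of $\{w_n\}$ under every Banach limit belongs to $S$.*

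*Proof.* Fix $\mathcal L$ and $p\in S$. By Lemmas 3.1 and 3.2, all the sequences used below are bounded.

**Claim 1.** We have
$$w_{n+1}\equiv z_n\equiv w_n-2\eta_n\Delta_n, \tag{14}$$
$$\langle\nu_n,z_n-v_n\rangle\equiv0,\qquad \langle\nu_n,h_n\rangle_+\equiv0,\qquad \langle\Delta_n,v_n-p\rangle\equiv0. \tag{15}$$

For $x=p$, the functional $\mathcal L$ vanishes on the left side of (13). Hence each term on the right is negligible. In particular,
$$\hat w_n\equiv w_n,\qquad z_n\equiv\hat w_n-\gamma_n\hat\eta_n\Delta_n,\qquad(2-\gamma_n)\hat\eta_n\Delta_n\equiv0.$$
For large $n$ we also have
$$|\eta_n-\hat\eta_n|\,\|\Delta_n\|\le\|w_n-\hat w_n\|. \tag{16}$$
This proves (14).

Taking $x=v_n$ in (13) gives $\|z_n-v_n\|\le\|h_n\|\le\|\Delta_n\|/c$ for large $n$. By (16),
$$\eta_n\langle\nu_n,v_n-z_n\rangle\equiv\hat\eta_n\langle\nu_n,v_n-z_n\rangle\equiv0.$$
Now (11) yields the first relation in (15).

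Next, $\langle\nu_n,h_n\rangle\le\|\nu_n\|\operatorname{dist}(w_n,T_n)$. In Algorithm 3.1 this distance is at most $\|w_n-z_{n-1}\|$, because $z_{n-1}\in C$. In Algorithm 3.2 it equals $\|w_n-\hat w_n\|$. This gives the second relation.

Finally, the definition of $\eta_n$ gives
$$\|w_n-2\eta_n\Delta_n-p\|^2=\|w_n-p\|^2-4\eta_n\langle\Delta_n,v_n-p\rangle.$$
By (14), $\mathcal L(\eta_n\langle\Delta_n,v_n-p\rangle)=0$. Since $\langle\Delta_n,v_n-p\rangle\ge0$, the third relation follows from (11).

**Claim 2.** The sequences
$$\sigma_n,\quad\langle\nu_n,v_n-v_{n-1}\rangle,\quad\langle\nu_{n-1},v_n-v_{n-1}\rangle,\quad\langle\Delta_n-\Delta_{n-1},v_n-v_{n-1}\rangle$$
are negligible.

For fixed $k\ge1$ put $c_{n,k}=\langle\Delta_{n+k}-\Delta_n,v_{n+k}-v_n\rangle$. Since $\tau_n\to\tau$,
$$c_{n,k}\equiv\langle\nu_{n+k},v_{n+k}-v_n\rangle+\langle\nu_n,v_n-v_{n+k}\rangle+\tau\langle Fv_{n+k}-Fv_n,v_{n+k}-v_n\rangle. \tag{17}$$
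The three terms on the right are nonnegative. Hence $g_k:=2\mathcal L(\eta_n\eta_{n+k}c_{n,k})\ge0$.

Put $b_n=\eta_n(v_n-p)$ and $\varphi_j=\mathcal L\langle w_{n+j},b_n\rangle$. By (15),
$$c_{n,k}\equiv-\langle\Delta_{n+k},v_n-p\rangle-\langle\Delta_n,v_{n+k}-p\rangle.$$
Using $2\eta_n\Delta_n\equiv w_n-w_{n+1}$ and shift invariance, we obtain
$$g_k=(\varphi_{k+1}-\varphi_k)+(\varphi_{1-k}-\varphi_{-k}).$$
Also $\varphi_0-\varphi_1=2\mathcal L(\eta_n^2\langle\Delta_n,v_n-p\rangle)=0$. Therefore
$$0\le g_1\le\sum_{k=1}^jg_k=\varphi_{j+1}-\varphi_{-j}\quad\forall j\ge1.$$
The sequence $\{\varphi_j\}$ is bounded, so by Lemma 2.4 the Cesàro means of the right side tend to zero. Thus $g_1=0$, and the claim follows from (11) and (17).

**Claim 3.** $e_n\equiv0$.

Put $h_n'=w_n-v_{n-1}$. By (14), $h_n'\equiv h_{n-1}-2\eta_{n-1}\Delta_{n-1}$, which is the reflection of $h_{n-1}$ in $\Delta_{n-1}^\perp$. Thus
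$$\|h_n'\|^2\equiv\|h_{n-1}\|^2,\qquad\langle\Delta_{n-1},h_n'\rangle\equiv-\langle\Delta_{n-1},h_{n-1}\rangle.$$
Moreover,
$$e_n=\tfrac12(h_n+h_n')=h_n+\tfrac12(v_n-v_{n-1})=h_n'-\tfrac12(v_n-v_{n-1}). \tag{18}$$
With Claim 2, this gives two telescoping relations:
$$4\langle h_n-e_n,e_n\rangle=\|h_n\|^2-\|h_n'\|^2\equiv\|h_n\|^2-\|h_{n-1}\|^2,$$
$$\begin{aligned}\langle\Delta_n+\Delta_{n-1},e_n\rangle&=\langle\Delta_n,h_n\rangle+\langle\Delta_{n-1},h_n'\rangle+\tfrac12\langle\Delta_n-\Delta_{n-1},v_n-v_{n-1}\rangle\\&\equiv\langle\Delta_n,h_n\rangle-\langle\Delta_{n-1},h_{n-1}\rangle.\end{aligned}$$
So $\mathcal L$ vanishes on both left sides. Using $h_n=\nu_n+\tau_nFw_n$ and (9), we get
$$\begin{aligned}\mathcal L\|e_n\|^2&=\mathcal L\langle h_n-\tfrac12(\Delta_n+\Delta_{n-1}),e_n\rangle\\&=\tau\mathcal L\langle Fw_n-G_n,e_n\rangle+\tfrac12\mathcal L\langle\nu_n-\nu_{n-1},e_n\rangle.\end{aligned} \tag{19}$$

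By (18), Claim 2 and (15),
$$\langle\nu_{n-1},e_n\rangle\equiv\langle\nu_{n-1},z_{n-1}-v_{n-1}\rangle\equiv0,\qquad\mathcal L\langle\nu_n,e_n\rangle=\mathcal L\langle\nu_n,h_n\rangle\le0.$$
Since $\sigma_n\equiv0$, (10) and (19) now give $\mathcal L\|e_n\|^2\le\mu\mathcal L\|e_n\|^2$. The claim follows because $\mu<1$.

**Claim 4.** The mean $\bar w$ belongs to $S$.

By Claim 3 and (18), $2h_n\equiv v_{n-1}-v_n$. By (12), $Fw_n\equiv G_n$. Hence
$$2\Delta_n\equiv(v_{n-1}-\tau Fv_{n-1})-(v_n-\tau Fv_n). \tag{20}$$
Unlike (14), this relation contains no weight $\eta_n$. We conclude that $\{h_n\}$ and $\{\Delta_n\}$ have mean zero. In particular, $\bar w=\bar v\in C$.

For $x\in C$, monotonicity, (9) and (15) give
$$\tau_n\langle Fx,v_n-x\rangle\le\langle\Delta_n,v_n-x\rangle\equiv\langle\Delta_n,p-x\rangle.$$
Applying $\mathcal L$ yields $\langle Fx,\bar w-x\rangle\le0$. Thus $\bar w\in S_D=S$. □

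**Remark 3.2.** For $C=H$, relation (20) reads $(I+\tau F)v_n\equiv(I-\tau F)v_{n-1}$. Up to a negligible error, the explicit method therefore follows the implicit Peaceman–Rachford recursion.

**Theorem 3.1.** *Assume Conditions 1.1–1.3. For any relaxation factors $\gamma_n\in[\underline\gamma,2]$, and in particular for $\gamma_n=2$, the sequence $\{s_n\}$ of Algorithm 3.1 or Algorithm 3.2 converges strongly to the unique point $p$ with $p=P_Sf(p)$.*

*Proof.* The point $p$ exists and is unique because $P_S\circ f$ is a contraction. Put $\lambda_n=(1-\kappa)\beta_n$. We have $\|w_n-s_n\|\le\epsilon_n$, and Lemma 3.2 gives $\|z_n-p\|\le\|w_n-p\|$. Therefore
$$\|s_{n+1}-p\|\le(1-\lambda_n)\|s_n-p\|+\epsilon_n+\beta_n\|f(p)-p\|.$$
Since $\epsilon_n/\beta_n$ is bounded, so are $\{s_n\}$, $\{w_n\}$ and $\{z_n\}$. It follows that
$$\|w_{n+1}-z_n\|\le\epsilon_{n+1}+\beta_n\|f(z_n)-z_n\|\to0,$$
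and Lemma 3.3 applies.

The vector $s_{n+1}-p-\beta_n(f(p)-p)$ has norm at most $(1-\lambda_n)\|z_n-p\|$. Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we find a constant $K$ such that
$$\|s_{n+1}-p\|^2\le(1-\lambda_n)\|s_n-p\|^2+\lambda_nb_n,$$
where
$$b_n=\frac{2\langle f(p)-p,s_{n+1}-p\rangle+K\epsilon_n/\beta_n}{1-\kappa}.$$
Under any Banach limit, $\{s_n\}$ has the same mean $\bar w\in S$ as $\{w_n\}$. Since $p=P_Sf(p)$,
$$\mathcal Lb_n=\frac2{1-\kappa}\langle f(p)-p,\bar w-p\rangle\le0.$$
Lemma 2.3 gives $s_n\to p$. □

Without viscosity we obtain an ergodic theorem of Baillon's type [1], although the step need not be nonexpansive.

**Corollary 3.1.** *Assume Conditions 1.1 and 1.2, and replace Steps 1 and 3 of either algorithm by $w_{n+1}=z_n$. Then $\frac1N\sum_{n=1}^Nw_n$ converges weakly to a point of $S$.*

*Proof.* By Lemma 3.2, $\|w_n-p\|$ converges for each $p\in S$. By Lemma 3.3, the means $p,p'$ of $\{w_n\}$ under any two Banach limits lie in $S$. Hence $\langle w_n,p-p'\rangle$ converges. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. Now apply Lemma 2.1 to $\pm\langle w_n-p,y\rangle$ for $y\in H$. □

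We turn to the scheme (2)–(6). Fix any $\mu\in(0,1)$ and $\alpha>0$, and take
$$\gamma=2,\quad\tau_1=1,\quad\theta_n=0,\quad\beta_n=\frac1{n+n_0},\quad\epsilon_n=\beta_n^2,\quad s_0=s_1,\quad f(x)=u\ \ \forall x. \tag{21}$$
Then Condition 1.3 holds, $w_1=s_1$, and
$$w_{n+1}=(1-\beta_n)z_n+\beta_nu+d_n,\qquad\|d_n\|\le\beta_n^2. \tag{22}$$

**Theorem 3.2.** *In each case below there are $C$, $u$, $s_1$ and a pseudomonotone $L$-Lipschitz mapping $F:H\to H$, nonzero on $C$ and with $S=S_D=\{0\}$, having the following property. For all large $n_0$, the scheme (2)–(6) with the parameters (21) has $\tau_n=1$ for all $n$, the sequence $\{s_n\}$ does not converge, and $\liminf\|s_n\|>0$.*

(a) (Half-space projection.) *$H=\mathbb R^2$, $F$ is strongly monotone, and $L\le\mu/2$. The iterates are unchanged if (6) is replaced by (8).*

(b) (Self-adaptive stepsize.) *$H=\mathbb R^3$, $F$ is monotone, and $w_n\in T_n=C$ for all $n$.*

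(c) (Pseudomonotonicity.) *$H=\mathbb R^3$, $F$ is a smooth positive function times a monotone affine mapping, and $L<\mu$. Algorithms 3.1 and 3.2 generate the same iterates as (2)–(6).*

Thus neither safeguard can be removed from Algorithm 3.2, and monotonicity cannot be weakened to pseudomonotonicity in Theorem 3.1. All three problems satisfy the hypotheses of [18]. They do not conflict with the result there for $0<\gamma<2$.

*Proof.* Since $\|w_n-s_n\|\to0$, it suffices to study $\{w_n\}$.

**Claim 1.** Assertion (a) holds.

Put $a=\mu/4$, $b=1-a$ and
$$C=\{(x,y):y\ge|x|\},\qquad F(x,y)=a(x,y)+b\big(0,\,1-\min\{x^2,a^2/4\}\big).$$
The second summand is $ab$-Lipschitz. So $F$ is strongly monotone and we may take $L=2a=\mu/2$. Its second component is positive on $C$, and $F(0)=(0,b)$, so $S=\{0\}$. Since $4\mu/(5L)>1$, both (6) and (8) give $\tau_n=1$.

Let $t_*=a^2/16$ and
$$\Gamma=\{(x,-x^2):t_*/2\le x^2\le2t_*\},\qquad u=(0,-1-t_*).$$
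We compute one step from a point $w=(x,y)$ near $\Gamma$, writing $\delta=\delta(w)=y+x^2$. The constants in the $O$-terms depend only on $\mu$.

The vector $w-Fw=b(x,\delta-1)$ lies in the polar cone of $C$. Hence
$$v=0,\qquad\nu=b(x,\delta-1),\qquad\Delta=b(x,\delta),\qquad b\eta=1-\frac{x^2\delta}{x^2+\delta^2}.$$
Consequently,
$$w-2\eta Fv=(x,\,-x^2-2+3\delta)+O(\delta^2).$$
The inner product of this vector with $(x,\delta-1)$, divided by $\|(x,\delta-1)\|^2$, is $2-\delta+O(\delta^2)>0$. Projection onto the half-space therefore gives
$$z=(-x+x\delta,\,-x^2)+O(\delta^2). \tag{23}$$
In particular, $\delta(z)=-2x^2\delta+O(\delta^2)$. On a small enough neighbourhood of $\Gamma$ we obtain
$$\begin{gathered}|\delta(z)|\le\tfrac12|\delta|,\qquad\|z\|^2=\|w\|^2+O(\delta^2),\\ \langle u-z,z\rangle=x^2(t_*-x^2)+O(|\delta|).\end{gathered} \tag{24}$$

Start at $s_1=(\sqrt{t_*},-t_*)$, and define $t_n\ge0$ by $\|w_n\|^2=t_n+t_n^2$. We prove by induction that, for large $n_0$,
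$$t_*/2\le t_n\le2t_*,\qquad|\delta(w_n)|\le80\beta_n. \tag{25}$$

If (25) holds, the first coordinate of $w_n$ satisfies $x^2=t_n+O(\beta_n)$, so (24) applies. By (22), $\|w_{n+1}-z_n\|\le4\beta_n$. The function $\delta$ is $5$-Lipschitz on the ball of radius $2$. Hence
$$|\delta(w_{n+1})|\le40\beta_n+20\beta_n\le80\beta_{n+1}.$$
Also, by (22) and (24),
$$\|w_{n+1}\|^2-\|w_n\|^2=2\beta_nt_n(t_*-t_n)+O(\beta_n^2).$$
For large $n_0$, this increment is positive when $t_n\le3t_*/4$ and negative when $t_n\ge3t_*/2$. It is always $O(1/n_0)$. Thus (25) is preserved.

By (23) and (25), the first coordinate of $w_n$ alternates in sign and stays away from zero. This proves (a).

For the other two examples we identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and take $C=\mathbb C\times[0,\infty)$. All iterates will lie in $\mathbb C\times\{0\}$, which we identify with $\mathbb C$.

Choose $N\ge5$ such that $\omega=\pi/N$ satisfies $\tan\omega<\mu$. For small $\varepsilon>0$ put
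$$\omega_1=\omega+\varepsilon,\qquad\omega_2=\omega-\varepsilon,\qquad\omega_j=\omega\quad(3\le j\le N),$$
and extend this sequence with period $N$. Let $q_1=1$ and $q_{j+1}=e^{-2i\omega_j}q_j$. These points form a regular $N$-gon with one vertex displaced, so their sum is nonzero. Put
$$s_1=q_1,\qquad u=N\Big/\sum_{j=1}^Nq_j^{-1}.$$

**Claim 2.** Let $r>0$. Suppose that $z_n=e^{-2i\omega_n}w_n$ whenever $w_k\in\mathbb C$ and $|w_k-q_k|\le r$ for all $k\le n$. Then, for large $n_0$, these bounds hold for all $k$, and $w_n-q_n\to0$.

The periodic sequence $u/q_{n+1}-1$ has average zero. So it equals $c_{n+1}-c_n$ for a periodic sequence $\{c_n\}$. Put $\zeta_n=w_n/q_n-1-\beta_nc_n$. As long as the bounds hold, (22) gives
$$\zeta_{n+1}=(1-\beta_n)\zeta_n-\beta_n^2c_n+(\beta_n-\beta_{n+1})c_{n+1}+d_n/q_{n+1}.$$
Thus $|\zeta_{n+1}|\le(1-\beta_n)|\zeta_n|+K\beta_n^2$, with $K$ independent of $n_0$. Since $\zeta_1=-\beta_1c_1$ and $\sum\beta_n^2\le1/n_0$, we get $|w_{n+1}-q_{n+1}|=O(1/n_0)$ uniformly in $n$. This closes the induction, and Lemma 2.2 gives $\zeta_n\to0$.

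**Claim 3.** Assertion (b) holds.

For $1\le j\le N$, let $B_j$ and $B_j'$ be the closed discs of radius $r$ about $q_j$ and $e^{-i\omega_j}q_j$. Let $B_0'$ be the closed disc of radius $r$ about $0$. Define
$$Ex=0\ \text{ on }\bigcup_{j=0}^N B_j',\qquad Ex=k_jx\ \text{ on }B_j,\qquad k_j=1-e^{-i\omega_j}-i\sin\omega.$$

At $\varepsilon=0$ we have $k_j=1-\cos\omega>0$. Hence $\langle Eq_j,q_j-x'\rangle>0$ for the centre $x'$ of every other disc. For small $\varepsilon$ and $r$, the discs are therefore disjoint, and $\langle Ex-Ex',x-x'\rangle$ has a positive lower bound when $x\in B_j$ and $x'$ lies in another disc. Also $\operatorname{Re}k_j>0$. So there is $\chi>0$ such that
$$\langle Ex-Ex',x-x'\rangle\ge\chi|Ex-Ex'|^2$$
on the union of the discs.

This says that $I-2\chi E$ is nonexpansive there. By Kirszbraun's theorem [7] it has a nonexpansive extension to $\mathbb C$. We thereby extend $E$ to a monotone Lipschitz mapping on $\mathbb C$. Put
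$$F(x,\xi)=(ix\sin\omega+Ex,\ 1).$$
This mapping is monotone, Lipschitz and nowhere zero. Since $E=0$ on $B_0'$, the origin is an isolated point of the convex set $S$. Hence $S=\{0\}$.

Suppose that $\tau_n=1$ and $w_n\in B_j$. Then
$$v_n=e^{-i\omega_j}w_n\in B_j',\qquad\nu_n=(0,-1),\qquad T_n=C,\qquad\Delta_n=iv_n\sin\omega.$$
Moreover,
$$\frac{\|Fw_n-Fv_n\|}{\|w_n-v_n\|}=\frac{|e^{i\omega_j}-1-i\sin\omega|}{|e^{i\omega_j}-1|}.$$
At $\varepsilon=0$ this quotient is $\sin(\omega/2)<\mu$. So for small $\varepsilon$ we have $\tau_{n+1}=1$ and $\eta_n>0$.

It follows that $z_n=w_n-2\eta_n\Delta_n$. This is the reflection of $w_n$ in the line through $v_n$ orthogonal to $\Delta_n$, and that line is $\mathbb Rv_n$. Hence $z_n=e^{-2i\omega_j}w_n$, and Claim 2 proves (b).

**Claim 4.** Assertion (c) holds.

Put $q_j'=(1-i\tan\omega_j)q_j$. At $\varepsilon=0$, the $2N$ points $q_j,q_j'$ are distinct. For $j=1,2$, choose a smooth compactly supported function $\psi_j$ that equals $1$ near the unperturbed points $q_j,q_j'$ and vanishes near all the others. Define
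$$\phi=\tan\omega+\sum_{j=1}^2(\tan\omega_j-\tan\omega)\psi_j,\qquad F(x,\xi)=\phi(x)(ix,1).$$
Fix $\varepsilon>0$ so small that $\phi>0$, that $\phi=\tan\omega_j$ near $q_j$ and $q_j'$ for every $j$, and that $F$ has a Lipschitz constant $L=\tan\omega+O(\varepsilon)<\mu$. As a positive multiple of a monotone mapping, $F$ is pseudomonotone. It has no zeros, $S=\{0\}$, and (6) gives $\tau_n=1$.

For $w_n\in\mathbb C$ near $q_n$, put $t=\tan\omega_n$. Then
$$v_n=(1-it)w_n,\qquad\nu_n=(0,-t),\qquad T_n=C,\qquad\Delta_n=itv_n.$$
As in Claim 3, $z_n$ is the reflection of $w_n$ in $\mathbb Rv_n$, so $z_n=e^{-2i\omega_n}w_n$. Thus Claim 2 applies for every small $r$.

Since $w_n\in T_n=C$, it only remains to check that $\rho_n\le0$, so that (8) agrees with (6). Put $t'=\tan\omega_{n-1}$. If $t'=t$, then $F$ agrees with the affine mapping $t(ix,1)$ at $v_{n-1},w_n,v_n$, and $\rho_n=0$.

If $t'\ne t$, evaluate (7) at $w_{n-1}=q_{n-1}$ and $w_n=q_n$. There $v_{n-1}=(1+it')q_n$ and $v_n=(1-it)q_n$, which gives
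$$\rho_n=\tfrac14(t-t')^2-|t^2-t'^2|<0.$$
By continuity, this inequality persists when $r$ is small. This proves (c). □

**Remark 3.3.** Two further restrictions in Theorem 3.1 are needed. Take $C=H=\mathbb C$ and $Fx=ix$, with $\tau_1=\tau\le\mu<1$ and $\theta_n=0$. Algorithms 3.1 and 3.2 then coincide.

1. For any constant $\gamma>2$,
$$|z_n|^2=\Big(1+\frac{\gamma(\gamma-2)\tau^2}{1+\tau^2}\Big)|w_n|^2.$$
Take $f=0$, $s_0=s_1=1$, and $\beta_n,\epsilon_n$ as in (21) with $n_0$ large. Then (22) gives $|w_n|\to\infty$. So the bound $2$ is sharp.

2. The last requirement in Condition 1.3 cannot be dropped, just as for nonexpansive mappings [17]. For $\gamma=2$ and $\tau=\tan(\pi/6)$, we have $z_n=e^{-i\pi/3}w_n$. Take $f=1$ and $\epsilon_n=4^{-n}$. Let $\beta_n=1/n$ when $6\mid n$, and $\beta_n=2^{-n}$ otherwise. Then $\zeta_n=e^{in\pi/3}w_n-e^{i\pi/3}$ satisfies $\zeta_{n+1}=(1-\beta_n)\zeta_n+O(2^{-n})$. By Lemma 2.2, $|w_n|\to1$, although $S=\{0\}$.

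## 4. Conclusions

For solvable monotone Lipschitz variational inequalities and slowly varying viscosity parameters, the classical projection and contraction step with $\tau<1/L$ gives strong convergence for all $0<\gamma\le2$, and no larger factor is admissible. At the endpoint, the usual decrease estimate is replaced by an ergodic property: on average, $w_n$ is the midpoint of $v_{n-1}$ and $v_n$.

The endpoint also separates variants that share one convergence theory for $\gamma<2$. The half-space projection, the usual self-adaptive stepsize and pseudomonotonicity can each produce a persistent oscillation. For monotone problems, Algorithm 3.2 removes the first two defects with no further evaluation of $F$ or projection onto $C$.
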